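\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^\top}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\hr}{H\"usler--Reiss}

\title{Extremes at High Resolution: The Limits of Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching makes \hr\ models with thousands of parameters computable, but little is known about how much data it needs. This paper studies the estimators of Lederer and Oesting for exact \hr\ Pareto data at $d$ sites in a fixed domain. For sparse Whittle--Mat\'ern models of integer order $m>p/2$ on periodic grids in $p\geq2$ dimensions, we show that the sample complexity of the regularized estimator has the exact order $d^{1-p/(2m)}$, although order $\log d$ suffices for exhaustive search. Below this threshold, every solution has the wrong sign on a fixed fraction of the edges, whatever the weight function, the tuning parameter, and the label-invariant decomposable prior. Above it, the suitably tuned $\ell_1$-estimator is consistent in relative entrywise $\ell_1$-error. We also address their open question on the weight function. Under a mild regularity condition, every coordinatewise weight leaves the unregularized variogram estimate less efficient than the empirical variogram by a factor at least of order $d$, in these models and in the Brownian model.
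\end{abstract}

\section{Introduction}

High-dimensional methods for extremes are largely motivated by spatial data, such as rainfall at many stations or on a fine grid. The standard model for such data is the \hr\ model \citep{HR89}, whose precision matrix encodes extremal conditional independence \citep{EH20,HES}. Its likelihood, however, contains a normalization constant that is expensive to evaluate.

\citet{LO} avoid this constant by score matching. They treat the linear and quadratic parameters of the log-density as separate unknowns, remove the boundary of the support with a weight function, and add a sparsity-inducing prior. The result is a fast convex program. Two statistical questions remain. (i)~Their oracle inequality assumes a restricted eigenvalue and a sufficiently large tuning parameter, so it does not say how many observations are needed. (ii)~They ask whether other weight functions than the logarithm would be more efficient.

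This paper answers both questions when many sites lie in a fixed domain. For the first question, we introduce an effective dimension $n_*$, a squared Gaussian width. Once the number of exceedances is much larger than $n_*$ and a power of $\log d$, the $\ell_1$-regularized estimator is consistent in entrywise $\ell_1$-norm for models of bounded degree. Well below $n_*$, its optimality conditions forbid certain sign patterns altogether. For example, the estimate cannot have a positive entry between two sufficiently close sites. The estimator then imposes total positivity locally, a restriction that it was designed to avoid.

The two bounds match up to constants for the Whittle--Mat\'ern models of Section~\ref{sec:spatial}. On a planar grid, the model of order $m\geq2$ requires $d^{1-1/m}$ exceedances. This is $\sqrt d$ for the thin-plate model, where every site has twelve neighbors, and the exponent approaches one as the field becomes smoother. No weight function, tuning parameter, or label-invariant prior in the class of \citet{LO} lowers the order of the threshold.

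For the second question, we bound the asymptotic variance of the unregularized estimator from below, uniformly over coordinatewise weights. The bound is proportional to the largest eigenvalue of the underlying covariance matrix, which has order $d$ in our spatial examples. For totally positive models with a large eigenvalue, an explicit weight attains the bound up to a constant.

\paragraph*{Outline}
Related work and notation follow next. Section~\ref{sec:method} recalls the model and the estimators. Section~\ref{sec:theory} gives the general bounds, and Section~\ref{sec:spatial} derives the sharp threshold for spatial models. Section~\ref{sec:discussion} discusses the scope of the results. The supplementary material contains the technical lemmas and all proofs.

\paragraph*{Further related literature}
Weighted versions of score matching \citep{Hyv05} have been developed for restricted supports \citep{YDS19,LKW22} and for extremes \citep{dFD18}. \citet{YDS19} compare weights in univariate examples and observe that the regularized objective can be unbounded. The optimal choice of weight is still listed as open by \citet{SMS26}, for convex supports. \citet{KHR23} relate the efficiency of unweighted score matching to isoperimetry. For Gaussian data with unrestricted parameters, the unweighted method equals maximum likelihood, so our variance bound has no counterpart there.

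The closest predecessors of our high-dimensional results concern ill-conditioned Gaussian designs. \citet{KM14} give upper bounds for $\ell_1$-regression on stochastic processes. \citet{KKMM20} show in experiments that the graphical lasso and CLIME need polynomially many samples on long chains. \citet{KKMR21} prove that the lasso needs order $\sqrt d$ samples or more to recover a suitably chosen signal exactly from random-walk covariates, and they construct hard designs for preconditioned lassos. We share their idea that sparse vectors of small variance obstruct $\ell_1$-methods. Our lower bound concerns consistency for the precision matrix of a standard model, holds for all weights at once, reaches exponents arbitrarily close to one, and has a matching upper bound. That exhaustive search needs no condition number is due to \citet{MVL20}.

\paragraph*{Notation}
The vectors $e_j$ form the standard basis of $\R^d$, $d\geq3$, and $\Pi$ is the orthogonal projection onto $\one^\perp$. For a matrix $B$, we write $B_j$ for its $j$th column, $\|B\|_1=\sum_{j,k}|B_{jk}|$, and $\|B\|_{\mathrm F}$ for the Frobenius norm. The set $\cW$ consists of the symmetric matrices with zero row sums. We put $t_\pm=\max\{\pm t,0\}$. The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities $c_0$, $k_0$, and $(p,m,\alpha)$ below, where these occur, and $a\asymp b$ means $cb\leq a\leq Cb$.

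\section{Framework}\label{sec:method}

\subsection{The \hr\ Model}

Let $\Theta\in\cW$ be positive semi-definite of rank $d-1$, let $\Sigma$ be its Moore--Penrose inverse, and let $Z\sim N(0,\Sigma)$. The variogram is $\Gamma_{jk}=\Var(Z_j-Z_k)$. We write
\[
\|\xi\|_\Sigma^2=\xi\tp\Sigma\xi,\qquad M=\lambda_{\max}(\Theta),\qquad \kappa=\lambda_{\max}(\Sigma).
\]
Let $X$ be a \hr\ Pareto vector for the sup-norm. Then $Y=\log X$ has a density proportional to
\[
\exp\bigl(\mu\tp y-\tfrac12y\tp\Theta y\bigr)\quad\text{on}\quad\{y:\max\nolimits_jy_j>0\},
\]
where $\mu$ is a function of $\Theta$ \citep[Lemma~1]{LO}. The data $y_1,\dots,y_n$ are independent copies of $Y$.

\begin{assumption}[Fixed domain]\label{a:domain}
It holds that $\E\max_jZ_j\leq c_0$.
\end{assumption}
\noindent
If the variogram belongs to a Gaussian process with continuous paths on a compact set, one constant $c_0$ works for all finite collections of sites in that set.

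\subsection{Score-Matching Estimators}

Given a weight function $w$, put $h(t)=w(e^t)^2$, $h_{ij}=h(y_{ij})$, and $h'_{ij}=h'(y_{ij})$. Up to an additive constant, the objective of \citet[Theorem~1]{LO} is
\begin{equation}\label{eq:J}
J(\mu',\Theta')=\sum_{i=1}^n\sum_{j=1}^d\Bigl\{h_{ij}(\mu'-\Theta'y_i)_j^2+2h'_{ij}(\mu'-\Theta'y_i)_j-2h_{ij}\Theta'_{jj}\Bigr\}.
\end{equation}

\begin{definition}[Estimators]\label{d:est}
The basic estimator minimizes $J$ over $\R^d\times\cW$. A regularized estimator is any minimizer over $\R^d\times\cW$ of
\begin{equation}\label{eq:reg}
J(\mu',\Theta')+\mathfrak p(\mu')+\sum_{j<k}\bigl\{\rho_+(\Theta'_{jk})_++\rho_-(\Theta'_{jk})_-\bigr\},
\end{equation}
where $\rho_+,\rho_->0$ and $\mathfrak p:\R^d\to[0,\infty)$. The $\ell_1$-prior is the case $\rho_+=\rho_-=\rho$.
\end{definition}
\noindent
The priors in Assumption~2 of \citet{LO} are definite, positively homogeneous, and decomposable over all index sets. They therefore have the form in \eqref{eq:reg}, with slopes that may depend on the pair $(j,k)$. Definition~\ref{d:est} covers all \emph{label-invariant} ones, whose slopes do not depend on the pair, with the tuning parameter absorbed into the slopes. The implementation of \citet{LO} uses $w=\log$, $\mathfrak p=0$, and the $\ell_1$-prior.

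\section{Statistical Theory}\label{sec:theory}

\paragraph*{Low-dimensional theory}
We begin with the basic estimator, for fixed $\Gamma$ and $n\to\infty$. Each coordinate may have its own weight, $h_{ij}=h_j(y_{ij})$ and $h'_{ij}=h_j'(y_{ij})$, and the weights may be chosen with knowledge of $\Gamma$.

\begin{assumption}[Weight functions]\label{a:weight}
Each $h_j:\R\to[0,\infty)$ is locally Lipschitz and not identically zero. Moreover, $h_j(0)=0$ and $|h_j'(t)|=O(e^{a|t|})$ for some $a<1/2$.
\end{assumption}
\noindent
The condition $h_j(0)=0$ removes the boundary terms, and the growth condition ensures finite variances. The constants in this assumption do not enter our bounds.

Fix a unit vector $v$ with $\Sigma v=\kappa v$. Then $\kappa=-v\tp\Gamma v/2$ is a linear functional of the variogram. Let $\widehat\Gamma$ be the variogram given by the basic estimator, and put $\widehat\kappa=-v\tp\widehat\Gamma v/2$.

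\begin{theorem}[Limits of the weight function]\label{t:weight}
Under Assumptions~\ref{a:domain} and~\ref{a:weight}, $\sqrt n(\widehat\kappa/\kappa-1)$ converges in distribution to $N(0,V)$, where
\[
V\geq c\,\kappa.
\]
If $\Theta_{jk}\leq0$ for all $j\neq k$, the weights $h_j(t)=t_+$ give $V\leq C(1+\kappa)$.
\end{theorem}
\noindent
The sign condition is extremal total positivity \citep{REZ23}. For comparison, take the empirical variogram based only on the observations with $y_{i1}>0$. Their increments are Gaussian, so this estimator has $V=2/\PP(Y_1>0)\leq C$ by Lemma~\ref{l:gauss}. Every admissible weight thus loses a factor at least of order $\kappa$ against it.

\paragraph*{High-dimensional theory}
Our finite-sample results rest on one quantity.

\begin{definition}[Effective dimension]
Set
\[
\cT=\bigl\{\xi\in\one^\perp:\|\xi\|_\Sigma\leq1,\ \|\xi\|_1\leq\sqrt M\bigr\},\qquad n_*=\Bigl(\E\sup_{\xi\in\cT}\xi\tp Z\Bigr)^2.
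\]
\end{definition}
\noindent
The first constraint gives $n_*\leq d-1$. Sparsity of $\Theta$ does not make $n_*$ small, as Section~\ref{sec:spatial} will show.

\begin{theorem}[Sufficient sample size]\label{t:upper}
Let Assumption~\ref{a:domain} hold, and let each row of $\Theta$ have at most $k_0$ nonzero entries. Suppose that
\[
\varepsilon=\sqrt{\bigl(n_*+(\log d)^{13}\bigr)/n}\leq c.
\]
Take $w=\log$, $\mathfrak p=0$, and the $\ell_1$-prior with $\rho=An\varepsilon$, where $A\geq C$. With probability at least $1-1/d$, a regularized estimator exists, and every one satisfies
\[
\|\widehat\Theta-\Theta\|_1\leq CA\,\varepsilon\,Md.
\]
\end{theorem}
\noindent
The theorem needs no restricted-eigenvalue or incoherence assumption. The factor $Md$ is the natural scale of $\|\Theta\|_1$.

In the lower bounds, \emph{all weights} means all arrays $h_{ij}\geq0$ and $h'_{ij}\in\R$ in \eqref{eq:J}. This includes weights that depend on the whole observation, such as distances to the boundary, and weights that depend on the whole sample.

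\begin{theorem}[Hidden total positivity]\label{t:sign}
Let Assumption~\ref{a:domain} hold, fix $j\neq k$, and let $n_0$ be an integer with
\[
n\leq n_0\leq\frac{c\,n_*}{M\Gamma_{jk}}.
\]
With probability at least $1-2e^{-n_0}$, every regularized estimator with the $\ell_1$-prior satisfies $\widehat\Theta_{jk}\leq0$, simultaneously for all weights, all $\rho>0$, and all $\mathfrak p$.
\end{theorem}
\noindent
The conclusion holds whatever the true sign of $\Theta_{jk}$. Consider models of bounded degree with $n_*\geq(\log d)^{13}$ in which order $d$ pairs satisfy $\Theta_{jk}\asymp M$ and $\Gamma_{jk}\asymp1/M$. For these models, Theorems~\ref{t:upper} and~\ref{t:sign} and a union bound identify $n_*$ as the sample complexity of the $\ell_1$-estimator.

The obstruction lies in the estimator, as the following benchmark shows. It adapts the exhaustive-search idea of \citet{MVL20}.

\begin{proposition}[Benchmark]\label{p:bench}
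Let Assumption~\ref{a:domain} hold, let each row of $\Theta$ have at most $k_0$ nonzero entries, and let $n\geq C\log d$. There is an estimator $\widetilde\Theta$, using only the data and $k_0$, such that $\|\widetilde\Theta-\Theta\|_1\leq CMd\sqrt{(\log d)/n}$ with probability at least $1-1/d$.
\end{proposition}

\section{Spatial Models}\label{sec:spatial}

\subsection{Setup}

Fix integers $p\geq2$ and $m>p/2$ and a number $\alpha\geq0$. Let $L$ be the graph Laplacian of the periodic grid $(\mathbb Z/N\mathbb Z)^p$, which has $d=N^p$ sites, and set
\begin{equation}\label{eq:matern}
\Theta=N^{2m-p}\,L\,(L+\alpha N^{-2}I)^{m-1}.
\end{equation}
This is the finite-difference version of an intrinsic Whittle--Mat\'ern field on the unit torus. \citet{BBEH25} use such fields as sparse models for spatial extremes. The case $p=m=2$, $\alpha=0$ is the thin-plate model. Two sites share an edge exactly when their grid distance is at most $m$, so the degree is bounded. Lemma~\ref{l:matern} verifies Assumption~\ref{a:domain} and shows that $\kappa\asymp d$ and $n_*\asymp d^{1-p/(2m)}$.

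\subsection{Sample Complexity}

Our main result is the following.

\begin{theorem}[Sharp threshold]\label{t:main}
Consider the model \eqref{eq:matern} with $d\geq C$. Each of the following statements holds with probability at least $1-1/d$.
\begin{itemize}
\item[(i)] If $n\leq c\,d^{1-p/(2m)}$, then, simultaneously for all weights, all $\rho_+,\rho_->0$, and all $\mathfrak p$, every regularized estimator has $\widehat\Theta_{jk}\Theta_{jk}\leq0$ on at least $cd$ edges. Moreover,
\[
\|\widehat\Theta-\Theta\|_1\geq c\|\Theta\|_1\qquad\text{and}\qquad\|\widehat\Theta-\Theta\|_{\mathrm F}\geq c\|\Theta\|_{\mathrm F}.
\]
\item[(ii)] If $n\geq C\,d^{1-p/(2m)}$, then the estimator of Theorem~\ref{t:upper}, with $A$ a suitable constant, exists and satisfies
\[
\|\widehat\Theta-\Theta\|_1\leq C\sqrt{d^{1-p/(2m)}/n}\;\|\Theta\|_1.
\]
\end{itemize}
\end{theorem}
\noindent
In the first regime, the program either has no solution or has only inaccurate ones. Tuning with knowledge of the truth does not help, and thresholding cannot repair the signs. The estimator of Proposition~\ref{p:bench} is consistent in the same model as soon as $n/\log d\to\infty$.

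There is no conflict with the oracle inequality of \citet{LO}. Our proof produces a nonzero matrix in the $\ell_1$-cone that annihilates all observations, so their restricted-eigenvalue assumption fails in the first regime.

\subsection{Efficiency}

Theorem~\ref{t:weight} also bounds the mean-squared error $d^{-2}\|\widehat\Gamma-\Gamma\|_{\mathrm F}^2$. Since $\|\widehat\Gamma-\Gamma\|_{\mathrm F}\geq2|\widehat\kappa-\kappa|$, the limit distribution of $n$ times this error has mean at least $c\kappa^3/d^2$. In the model \eqref{eq:matern}, this mean is at least $cd$ for every admissible weight. For the empirical variogram above, it is at most $C$.

The same holds for the Brownian variogram $\Gamma_{jk}=|j-k|/d$, where $\kappa=1/\{4d\sin^2(\pi/(2d))\}\asymp d$. This model is totally positive, so the smallest $V$ over all admissible weights has the exact order $d$.

\section{Discussion}\label{sec:discussion}

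For the spatial models studied here, the convenience of score matching costs a power of $d$, both in sample size and in variance. Changing the weight function within the stated classes removes neither loss. The lower bounds already hold for exact Pareto data with known margins.

The assumptions indicate where improvements remain possible. Theorem~\ref{t:main} does not cover priors that use the locations of the sites, nonconvex priors, or additional constraints on $\Theta$. Theorem~\ref{t:weight} does not cover weights that depend on several coordinates. Our upper bound is in entrywise $\ell_1$-norm and uses a tuning parameter that depends on $n_*$. We have shown that its threshold is optimal, but not its rate beyond the threshold.

\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Further Technical Results}

Theorem~\ref{t:weight} rests on Lemmas~\ref{l:gauss}--\ref{l:var}. Theorems~\ref{t:sign} and~\ref{t:main} rest on Lemmas~\ref{l:kkt}--\ref{l:matern}.

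\subsection{Standard Tools}

For a compact symmetric set $T\subset\R^k$ and a standard Gaussian vector $g$, let $\wid(T)=\E\sup_{t\in T}t\tp g$ and $\rad(T)=\max_{t\in T}\|t\|_2$. We use three results from \citet[Sections~8.6, 9.1, and~11.2]{Ver18}.
\begin{itemize}
\item[(T1)] \emph{Talagrand's comparison inequality.} If $\|t\tp W\|_{\psi_2}\leq K\|t\|_2$ for all $t$, then $\|\sup_{t\in T}t\tp W\|_{L^r}\leq CK\{\wid(T)+\sqrt r\rad(T)\}$ for $r\geq1$.
\item[(T2)] \emph{Matrix deviation inequality.} If $B$ has $n$ independent, centered, isotropic rows of bounded sub-Gaussian norm, then $\sup_{t\in T}|\|Bt\|_2-\sqrt n\|t\|_2|\leq C\{\wid(T)+x\rad(T)\}$ with probability at least $1-2e^{-x^2}$.
\item[(T3)] \emph{Two-sided Chevet inequality, with Gaussian concentration.} If $B$ is a standard Gaussian $n\times k$ matrix, then $\min_{\|u\|_2=1}\max_{t\in T}u\tp Bt\geq\wid(T)-(C\sqrt n+x)\rad(T)$ with probability at least $1-e^{-x^2/2}$.
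\end{itemize}
We write $\E_n$ for the sample mean. The Marcinkiewicz--Zygmund inequality gives $\|(\E_n-\E)U\|_{L^r}\leq C\sqrt{r/n}\,\|U\|_{L^r}$ for $r\geq2$. We also use that $\|\xi\|_2\leq\sqrt M\|\xi\|_\Sigma$ on $\one^\perp$.

\subsection{Gaussian Structure}

Define
\[
\gamma_j=-\tfrac12\Pi\Gamma e_j=\Sigma e_j-\tfrac12\Pi(\Sigma_{kk})_{k=1}^d,\qquad Z^{(j)}=\Pi Y-\gamma_j,\qquad D_j=\max_k(Y_k-Y_j).
\]
The variable $D_j$ is a convex function of $\Pi Y$. Let $\QQ_j$ be the law under which $Z^{(j)}\sim N(0,\Sigma)$. The usual formula for the \hr\ density \citep{EMKS15} says that $(Y_j,\Pi Y)$ has the distribution
\begin{equation}\label{eq:rep}
\theta^{-1}e^{-t}\,\one\{t>-D_j\}\,dt\,d\QQ_j,\qquad\theta=\E_{\QQ_j}e^{D_j}\geq1.
\end{equation}
In particular, the score $s=\mu-\Theta Y$ satisfies $s_j=-1-\Theta_j\tp Z^{(j)}$. Put $F_j(t)=\QQ_j(D_j>-t)$ and $\omega_j(t)=\log(e/F_j(t))$. Then $Y_j$ has the density $g_j(t)=\theta^{-1}e^{-t}F_j(t)$. Given $Y_j=t>0$, the vector $Z^{(j)}$ is exactly $N(0,\Sigma)$.

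\begin{lemma}[Gaussian comparison]\label{l:gauss}
Under Assumption~\ref{a:domain}, the following hold for every $j$.
\begin{itemize}
\item[(a)] $\max_k\Gamma_{jk}\leq C$, $M\geq c$, $\theta\leq C$, and $F_j(t)\leq Ce^{12t}$.
\item[(b)] Every event $\mathcal E$ determined by $\Pi y_1,\dots,\Pi y_n$ satisfies $\PP(\mathcal E)\leq C^n\QQ_j^{\otimes n}(\mathcal E)^{1/2}$. In particular, $\|\xi\tp Z^{(j)}\|_{\psi_2}\leq C\|\xi\|_\Sigma$ under $\PP$.
\item[(c)] For all $\xi$ and $t$,
\[
\E\bigl[(\xi\tp Z^{(j)})^2\mid Y_j=t\bigr]\leq C\omega_j(t)\|\xi\|_\Sigma^2,\qquad\Var\bigl(\xi\tp Z^{(j)}\mid Y_j=t\bigr)\geq c\|\xi\|_\Sigma^2/\omega_j(t).
\]
\end{itemize}
\end{lemma}

\subsection{Variance}

A weight that vanishes at zero must vary. The next lemma quantifies this.

\begin{lemma}[Hardy inequality]\label{l:hardy}
Under Assumptions~\ref{a:domain} and~\ref{a:weight},
\[
\bigl(\E[h_j(Y_j)\omega_j(Y_j)]\bigr)^2\leq C\,\E\bigl[h_j'(Y_j)^2/\omega_j(Y_j)\bigr].
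\]
\end{lemma}

For $\ell(y)=b-By$ with $b\in\R^d$ and $B\in\cW$, define
\[
u_j(y)=h_j(y_j)\ell_j(y),\qquad\Psi_\ell=-\sum_j(\partial_ju_j+s_ju_j).
\]

\begin{lemma}[Variance identity]\label{l:var}
Under Assumptions~\ref{a:domain} and~\ref{a:weight}, $\E[\partial_ju_j+s_ju_j]=0$ for each $j$, and
\[
\E\Psi_\ell^2=\E[u\tp\Theta u]+\sum_j\E(\partial_ju_j)^2+\sum_{j\neq k}B_{jk}^2\,\E[h_j(Y_j)h_k(Y_k)].
\]
\end{lemma}
\noindent
This is a version of the classical second-moment formula for the Gaussian divergence \citep[Section~1.3]{Nua06}. All its terms are nonnegative here, so the contributions of the $d$ sites cannot cancel.

\subsection{Kernel}

Let $\mathcal K=\{q\in\one^\perp:q\tp y_i=0\text{ for all }i\leq n\}$.

\begin{lemma}[Optimality conditions]\label{l:kkt}
For every minimizer of \eqref{eq:reg}, there is a symmetric matrix $G$ with zero diagonal and entries in $[-\rho_-,\rho_+]$ that has the following properties. For $j\neq k$, $G_{jk}=\rho_+$ if $\widehat\Theta_{jk}>0$, and $G_{jk}=-\rho_-$ if $\widehat\Theta_{jk}<0$. With $H_j=4\sum_ih_{ij}\geq0$,
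\[
q\tp Gq=\sum_jH_jq_j^2\qquad\text{for all }q\in\mathcal K.
\]
\end{lemma}

\begin{lemma}[Nearby kernel vectors]\label{l:kernel}
Let Assumption~\ref{a:domain} hold, let $n\leq n_0\leq cn_*$ with $n_0$ an integer, and fix $\zeta\in\one^\perp$ and a site $j$. With probability at least $1-2e^{-n_0}$, some $q\in\mathcal K$ satisfies
\[
\|q-\zeta\|_1\leq C\sqrt{Mn_0/n_*}\,\bigl(\|\zeta\|_\Sigma+|\zeta\tp\gamma_j|\bigr).
\]
\end{lemma}
\noindent
Together, the two lemmas force the sign matrix of an estimate to be almost nonnegative, as a quadratic form, on local contrasts of small variance.

\subsection{Effective Dimension}

\begin{lemma}[Whittle--Mat\'ern models]\label{l:matern}
For $d\geq C$, the model \eqref{eq:matern} satisfies Assumption~\ref{a:domain} with $c_0\leq C$, and
\[
M\asymp N^{2m-p},\qquad\kappa\asymp d,\qquad n_*\asymp d^{1-p/(2m)}.
\]
If $j$ and $k$ have grid distance $r\leq m$, then $(-1)^r\Theta_{jk}\asymp M$. All other entries are zero.
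\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:gauss}}

\begin{proof}
(a) We have $\sqrt{\Gamma_{jk}/(2\pi)}=\E\max\{Z_j,Z_k\}\leq c_0$ and $M\Gamma_{jk}\geq2$ for $j\neq k$. Under $\QQ_j$, the variable $D_j$ is distributed as $\max_k(Z_k-Z_j-\Gamma_{jk}/2)$. Gaussian concentration gives $\E_{\QQ_j}e^{tD_j}\leq\exp(tc_0+\pi c_0^2t^2)$ for $t\geq0$. This bounds $\theta$ and, by Markov's inequality, $F_j$.

(b) By \eqref{eq:rep}, the law of $\Pi Y$ has density $e^{D_j}/\theta$ with respect to $\QQ_j$. This density has $L^2$-norm at most $C$, and the claim follows from the Cauchy--Schwarz inequality.

(c) Let $\|\xi\|_\Sigma=1$ and $z=\xi\tp Z^{(j)}$. Given $Y_j=t$, the vector $Z^{(j)}$ is a Gaussian vector conditioned on the complement of a convex set, and this complement has probability $F_j(t)$. Jensen's inequality gives $\exp(\E[z^2\mid Y_j=t]/4)\leq\sqrt2/F_j(t)$, which is the first bound.

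For the second bound, condition also on the Gaussian coordinates that are independent of $z$ under $\QQ_j$. Then $z$ is restricted to the complement of an interval. Condition further on the component of this complement that contains $z$. Up to sign, $z$ is now a standard normal variable restricted to $(a,\infty)$, where $a\geq-\infty$. Its density is at most $C(1+a_+)$, so its variance is at least $c/(1+a_+^2)$. Since $a_+^2\leq z^2$, the law of total variance and Jensen's inequality give
\[
\Var(z\mid Y_j=t)\geq\frac{c}{1+\E[z^2\mid Y_j=t]}\geq\frac{c}{\omega_j(t)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{l:hardy}}

\begin{proof}
We drop the index $j$. Let $Q(t)=\int_t^\infty\omega g$ for $t>0$ and $Q(t)=\int_{-\infty}^t\omega g$ for $t<0$. Since $h(0)=0$, Fubini's theorem gives $\int h\omega g\leq\int|h'|Q$. By the Cauchy--Schwarz inequality, it suffices to show $\int Q^2\omega/g\leq C$.

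For $t>0$, we have $\omega=1$ and $Q=g$, so this half-line contributes at most one. For $t<0$, use $F\omega\leq CF^{5/6}$, the monotonicity of $F$, and Lemma~\ref{l:gauss}(a):
\[
Q(t)\leq CF(t)^{2/3}\int_{-\infty}^te^{-x}F(x)^{1/6}\,dx\leq CF(t)^{2/3}.
\]
Hence $Q^2\omega/g\leq Ce^tF^{1/3}\omega\leq Ce^t$, which is integrable over $t<0$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:var}}

\begin{proof}
Suppose first that each $h_j$ is smooth with compact support in $\R\setminus\{0\}$. Along a line in direction $e_j$, the indicator of the support of $Y$ can jump only at $y_j=0$. Integration by parts therefore gives $\E[\partial_jf+s_jf]=0$ for each function $f$ used below, since it vanishes for $y_j$ outside the support of $h_j$.

The choice $f=u_j$ gives the first claim. The choice $f=u_j\Psi_\ell$ gives $\E\Psi_\ell^2=\sum_j\E[u_j\partial_j\Psi_\ell]$. Moreover,
\[
\partial_j\Psi_\ell=(\Theta u)_j-\sum_k(\partial_k+s_k)\partial_ju_k.
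\]
Integrating $u_j\partial_ju_k$ by parts in direction $e_k$, we find
\[
\E\Psi_\ell^2=\E[u\tp\Theta u]+\sum_{j,k}\E[\partial_ku_j\,\partial_ju_k].
\]
For $j\neq k$, we have $\partial_ku_j=-h_jB_{jk}$, and the identity follows.

All terms are continuous in $h_j$ for the norm $\E[(1+\|\Pi Y\|_2)^4(h_j(Y_j)^2+h_j'(Y_j)^2)]^{1/2}$. This norm is finite under Assumption~\ref{a:weight}, by \eqref{eq:rep} and Lemma~\ref{l:gauss}(a). Because $h_j$ is locally Lipschitz with $h_j(0)=0$, cutting it off near zero and infinity and then mollifying approximates it in this norm. This proves the general case.
\end{proof}

\subsection{Proof of Lemma~\ref{l:kkt}}

\begin{proof}
Parametrize $\cW$ by the entries above the diagonal. Let $G_{jk}=G_{kj}$ be the negative partial derivative of $J$ with respect to the entry $(j,k)$ at the minimizer. Optimality in this entry gives the stated range and values of $G_{jk}$.

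For $q\in\mathcal K$, the matrix $qq\tp$ lies in $\cW$ and annihilates all observations. Only the last term of \eqref{eq:J} changes in this direction, so the directional derivative of $J$ is $-2\sum_{i,j}h_{ij}q_j^2$. The same derivative equals $-\sum_{j<k}G_{jk}q_jq_k=-q\tp Gq/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:kernel}}

\begin{proof}
Adding independent observations shrinks $\mathcal K$, so we may take $n=n_0$. Let $\cT_0=\{\xi\in\cT:\xi\tp\gamma_j=0\}$, and let $\xi_0$ maximize $|\xi\tp\gamma_j|$ over $\cT$. For each $\xi\in\cT$, there is a $t\in[-1,1]$ with $(\xi-t\xi_0)/2\in\cT_0$. Hence $\E\sup_{\xi\in\cT_0}\xi\tp Z\geq(\sqrt{n_*}-1)/2$.

Consider the convex set $\mathcal B=\{(\xi\tp y_i)_{i\leq n}:\xi\in\cT_0\}$. Under $\QQ_j^{\otimes n}$, it is the image of $\Sigma^{1/2}\cT_0$ under a standard Gaussian matrix. By (T3), applied to its support function, $\mathcal B$ contains the centered Euclidean ball of radius $(\sqrt{n_*}-1)/2-C\sqrt n-x$ with probability at least $1-e^{-x^2/2}$. With at least the same probability,
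\[
\|(\zeta\tp y_i)_{i\leq n}\|_2\leq\sqrt n\,|\zeta\tp\gamma_j|+(\sqrt n+x)\|\zeta\|_\Sigma.
\]
Take $x$ to be a large constant times $\sqrt n$. By Lemma~\ref{l:gauss}(b), each event then fails with probability at most $e^{-n}$ under $\PP$.

Since $1\leq n\leq cn_*$, the radius is at least $\sqrt{n_*}/4$. Thus there is a vector
\[
\xi\in C\sqrt{n/n_*}\,\bigl(\|\zeta\|_\Sigma+|\zeta\tp\gamma_j|\bigr)\,\cT_0
\]
with $\xi\tp y_i=\zeta\tp y_i$ for all $i$. Take $q=\zeta-\xi$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:matern}}

\begin{proof}
\emph{Step 1: Entries and spectrum.}
Expand the product in \eqref{eq:matern} as a sum over walks of $m$ steps. Each move contributes a factor $-1$, and each stay contributes a factor between $2p$ and $2p+\alpha$. For $N>2m$, the number of moves has the parity of the distance between the endpoints. Hence $(-1)^r\Theta_{jk}\asymp N^{2m-p}$ at distance $r\leq m$, and $\Theta_{jk}=0$ otherwise.

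The Fourier basis, indexed by integer vectors $f\in(-N/2,N/2]^p$, diagonalizes $L$ with eigenvalues $4\sum_i\sin^2(\pi f_i/N)\asymp\|f\|_\infty^2/N^2$. The nonzero eigenvalues of $\Sigma$ are therefore $\lambda_f\asymp d\|f\|_\infty^{-2m}$. This gives the orders of $M$ and $\kappa$. Using $1-\cos t\leq2|t|^{1/2}$ and $2m\geq p+1$, we get
\[
\Gamma_{jk}=\frac2d\sum_{f\neq0}\lambda_f\Bigl(1-\cos\frac{2\pi f\tp(j-k)}N\Bigr)\leq C\Bigl(\frac{\operatorname{dist}(j,k)}N\Bigr)^{1/2}.
\]
Dudley's entropy bound now yields $\E\max_jZ_j\leq C$.

\emph{Step 2: Lower bound on $n_*$.}
If $\xi\in\one^\perp$ has only frequencies $\|f\|_\infty\leq K$, then
\begin{equation}\label{eq:band}
\|\xi\|_2\leq CK^md^{-1/2}\|\xi\|_\Sigma,
\end{equation}
and so $\|\xi\|_1\leq CK^m\|\xi\|_\Sigma$. For $K=\lfloor cM^{1/(2m)}\rfloor$, the set $\cT$ thus contains the $\|\cdot\|_\Sigma$-unit ball of a subspace of dimension at least $K^p$. Hence $n_*\geq cM^{p/(2m)}\asymp d^{1-p/(2m)}$.

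\emph{Step 3: Upper bound on $n_*$.}
Let $K_l=2^l\lceil M^{1/(2m)}\rceil$. Write $Z=\sum_{l\geq0}Z^l$, where $Z^0$ contains the frequencies $\|f\|_\infty\leq K_0$ and $Z^l$ those with $K_{l-1}<\|f\|_\infty\leq K_l$. The constraint $\|\xi\|_\Sigma\leq1$ gives $\E\sup_{\cT}\xi\tp Z^0\leq CK_0^{p/2}$. For $l\geq1$, each entry of $Z^l$ has variance at most $\sigma_l^2=CK_l^{p-2m}$.

If $K_l\leq N/4$, let $V_l$ be the de la Vall\'ee Poussin operator, with Fourier multiplier
\[
\prod_{i=1}^p\bigl\{2(1-|f_i|/(2K_l))_+-(1-|f_i|/K_l)_+\bigr\}.
\]
Otherwise, let $V_l=I$. In both cases, $V_lZ^l=Z^l$. Fej\'er kernels are nonnegative and sum to one, so $\|V_l\xi\|_1\leq3^p\sqrt M$ on $\cT$. By \eqref{eq:band}, $\|V_l\xi\|_2\leq CK_l^md^{-1/2}$ on $\cT$. Splitting each entry of $Z^l$ at the level $\sigma_lt_l$ gives
\[
\xi\tp Z^l=(V_l\xi)\tp Z^l\leq3^p\sqrt M\,\sigma_lt_l+CK_l^md^{-1/2}\bigl\|(|Z^l|-\sigma_lt_l)_+\bigr\|_2.
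\]
The last norm has mean at most $\sqrt{2d}\,\sigma_le^{-t_l^2/4}$. With $t_l=2\sqrt{pl}$ and $\sqrt M\leq K_0^m$, we obtain
\[
\E\sup_{\xi\in\cT}\xi\tp Z^l\leq CK_0^{p/2}\bigl\{\sqrt l\,2^{-l(m-p/2)}+(\sqrt2/e)^{pl}\bigr\}.
\]
These bounds are summable, so $n_*\leq CK_0^p\asymp d^{1-p/(2m)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:weight}}

\begin{proof}
\emph{Step 1: Asymptotic variance.}
Identify the displacement $(b,B)$ from the true parameters with $\ell(y)=b-By$. The form $\langle\ell,\ell'\rangle=\E\sum_jh_j\ell_j\ell_j'$ is an inner product, because each $h_j$ is positive on an interval. Write $\langle\cdot,\cdot\rangle_n$ for its empirical version. The displacement $\ell$ changes $J/n$ by $\langle\ell,\ell\rangle_n-2\E_n\Psi_\ell$. Hence the estimation error $\widehat\ell$ solves $\langle\widehat\ell,\ell\rangle_n=\E_n\Psi_\ell$ for all $\ell$, and it is $O_\PP(n^{-1/2})$.

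Differentiating the inverse on $\one^\perp$ gives $\widehat\kappa/\kappa-1=-\kappa v\tp(\widehat\Theta-\Theta)v+o_\PP(n^{-1/2})$. Let $\ell^*=b^*-B^*y$ be the element with
\begin{equation}\label{eq:riesz}
\langle\ell^*,b-By\rangle=-\kappa v\tp Bv\qquad\text{for all }(b,B).
\end{equation}
The central limit theorem gives the claimed convergence with $V=\E\Psi_{\ell^*}^2$. From now on, $u_j=h_j\ell_j^*$.

\emph{Step 2: Lower bound.}
Taking $(b,B)=(e_j,0)$ and $(0,-vv\tp)$ in \eqref{eq:riesz} gives
\[
\E u_j=0\qquad\text{and}\qquad\sum_jv_j\E[u_j\,v\tp Z^{(j)}]=\kappa.
\]
The first identity says that $\ell_j^*$ is $-B_j^{*\top}Z^{(j)}$ minus its $h_j$-weighted mean. Thus $\E[h_j\ell_j^{*2}]\leq\E[h_j(B_j^{*\top}Z^{(j)})^2]$. The Cauchy--Schwarz inequality and Lemma~\ref{l:gauss}(c) now give
\[
|\E[u_j\,v\tp Z^{(j)}]|\leq C\sqrt\kappa\,\|B_j^*\|_\Sigma\,\E[h_j\omega_j].
\]
On the other hand, $\partial_ju_j=h_j'\ell_j^*-h_jB_{jj}^*$. Conditioning on $Y_j$ and using Lemmas~\ref{l:gauss}(c) and~\ref{l:hardy}, we find
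\[
\E(\partial_ju_j)^2\geq\E\bigl[(h_j')^2\Var(\ell_j^*\mid Y_j)\bigr]\geq c\|B_j^*\|_\Sigma^2\bigl(\E[h_j\omega_j]\bigr)^2.
\]
Since $\|v\|_2=1$, these displays and Lemma~\ref{l:var} yield
\[
\kappa^2\leq\sum_j\bigl(\E[u_j\,v\tp Z^{(j)}]\bigr)^2\leq C\kappa\sum_j\E(\partial_ju_j)^2\leq C\kappa V.
\]

\emph{Step 3: Upper bound.}
Let $h_j(t)=t_+$. Then $\ell_j^*=\theta v_j\,v\tp Z^{(j)}$, with $B^*=-\theta vv\tp$. Indeed, \eqref{eq:rep} gives $\E[h_j\ell_j^*(b-BY)_j]=-v_jB_j\tp\Sigma v$, and summing over $j$ gives \eqref{eq:riesz}. Again by \eqref{eq:rep}, $\E(\partial_ju_j)^2=\theta v_j^2(\kappa+2v_j^2)$ and $\E[h_jh_k]\leq2/\theta$. The last two terms in Lemma~\ref{l:var} therefore sum to at most $\theta(\kappa+2)$.

For the first term, write $u_j=\theta v_jU_j$ with $U_j=(Y_j)_+v\tp Z^{(j)}$. Then $\E U_j^2\leq2\kappa$ and
\[
U_j-U_k=\{(Y_j)_+-(Y_k)_+\}\,v\tp Z^{(j)}+(Y_k)_+\,v\tp\Sigma(e_k-e_j).
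\]
Lemma~\ref{l:gauss}(a,b) gives $\|Y_j-Y_k\|_{L^4}\leq C\Gamma_{jk}^{1/2}$, and hence $\E(U_j-U_k)^2\leq C\kappa\Gamma_{jk}$. For each pair, ordered so that $|v_k|\leq|v_j|$, use $v_jU_j-v_kU_k=(v_j-v_k)U_j+v_k(U_j-U_k)$. This gives
\[
\E[u\tp\Theta u]=\sum_{j<k}|\Theta_{jk}|\,\E(u_j-u_k)^2\leq C\kappa\,v\tp\Theta v+C\kappa\sum_{j<k}|\Theta_{jk}|\Gamma_{jk}\min\{v_j^2,v_k^2\}.
\]
Here $\kappa v\tp\Theta v=1$. For a set $S$ of sites, the weighted Laplacian $\Theta^S$ of the induced subgraph satisfies $0\preceq\Theta^S\preceq\Theta$ and has rank at most $|S|$. Thus
\[
\sum_{j<k;\ j,k\in S}|\Theta_{jk}|\Gamma_{jk}=\operatorname{trace}(\Theta^S\Sigma)\leq|S|.
\]
Take $S=\{j:v_j^2>t\}$ and integrate over $t>0$. The sum involving the minima is then at most $\|v\|_2^2=1$, and so $V\leq C(1+\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

\begin{proof}
Consider parameters $(\mu',\Theta+\Delta)$. They change the $j$th score by $\ell_j=\beta_j-\Delta_j\tp Z^{(j)}$, where $\beta_j=\mu_j'-\mu_j-\Delta_j\tp\gamma_j$. With $h(t)=t^2$ and $R_j=Y_j^2s_j+2Y_j$, the change in $J/n$ is $\sum_j(a_j^2+2\nu_j)$, where
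\[
a_j^2=\E_n[Y_j^2\ell_j^2],\qquad\nu_j=(\E_n-\E)[R_j\ell_j-Y_j^2\Delta_{jj}].
\]
We could subtract the expectation because it vanishes by Lemma~\ref{l:var}. Put
\[
b_j^2=\beta_j^2+\|\Delta_j\|_\Sigma^2,\qquad\cT'=[-1,1]\times\cT,\qquad r=4\log d.
\]
The set $[-1,1]\times\Sigma^{1/2}\cT$ has width at most $1+\sqrt{n_*}$ and radius at most $\sqrt2$.

\emph{Step 1: Curvature.}
We have $\PP(Y_j>1)=1/(e\theta)\geq c$. Except with probability $de^{-cn}$, each site $j$ therefore has at least $cn$ observations with $y_{ij}>1$. Given their indices, the corresponding vectors $Z^{(j)}$ are independent $N(0,\Sigma)$, and their weights are at least one. Apply (T2) with $x=\sqrt r$ to the whitened vectors $(1,-Z^{(j)})$, multiplied by independent random signs. Homogeneity gives $Ca_j\geq b_j-C\varepsilon\max\{b_j,\|\Delta_j\|_1/\sqrt M\}$. Since $\varepsilon\leq c$, it holds with probability at least $1-1/(2d)$ that
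\begin{equation}\label{eq:curv}
\sqrt M\,b_j\leq C\sqrt M\,a_j+C\varepsilon\|\Delta_j\|_1\qquad\text{for all }j,\ \mu',\ \Delta.
\end{equation}

\emph{Step 2: Noise.}
Fix $j$. Lemma~\ref{l:gauss} gives $g_j(t)\leq Ce^{-|t|}$ and $\|s_j\|_{\psi_2}\leq C\sqrt M$. Hence $\|R_j\|_{L^t}\leq Ct^{5/2}\sqrt M$ for all $t\geq1$.

Let $S$ be the smallest positive integer with $|R_j|\leq S\sqrt M$. Put $\pi_k=\PP(S=k)$ and $U=S^2\log(e/\pi_S)$. Since $\pi_k\leq Ck^{-2}$, we have $\E\pi_S^{-1/4}=\sum_k\pi_k^{3/4}\leq C$. Thus $\log(e/\pi_S)$ is sub-exponential, and $\|U\|_{L^t}\leq Ct^6$. The Marcinkiewicz--Zygmund inequality and $n\geq(\log d)^{13}$ give $\|\E_nU\|_{L^r}\leq C$.

Conditioning on an event of probability $\pi_k$ multiplies a $\psi_2$-norm by at most $C\sqrt{\log(e/\pi_k)}$. Given $S$, the variable $R_j(\beta-\xi\tp Z^{(j)})$ therefore has $\psi_2$-norm at most $C\{MU(\beta^2+\|\xi\|_\Sigma^2)\}^{1/2}$. Symmetrize with random signs, and condition on the $n$ values of $S$. The summands are then independent and centered, so (T1) yields
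\[
\Bigl\|\sup_{(\beta,\xi)\in\cT'}(\E_n-\E)\bigl[R_j(\beta-\xi\tp Z^{(j)})\bigr]\Bigr\|_{L^r}\leq C\sqrt{\frac{M(n_*+r)}n}\;\|\E_nU\|_{L^r}^{1/2}\leq C\varepsilon\sqrt M.
\]
Also, $\|(\E_n-\E)Y_j^2\|_{L^r}\leq Cr^{5/2}/\sqrt n\leq C\varepsilon$. By Markov's inequality, a union bound, and homogeneity, it holds with probability at least $1-1/(2d)$ that $|\nu_j|\leq C\varepsilon(\sqrt Mb_j+\|\Delta_j\|_1)$ for all $j$, $\mu'$, and $\Delta$. Together with \eqref{eq:curv}, this gives
\begin{equation}\label{eq:noise}
|\nu_j|\leq C_1\varepsilon\bigl(\sqrt M\,a_j+\|\Delta_j\|_1\bigr).
\end{equation}

\emph{Step 3: Prior.}
The zero row sums give $\|\Delta\|_1\leq4\sum_{j<k}|\Delta_{jk}|$. By sparsity, \eqref{eq:curv}, and $\varepsilon\leq c$,
\[
\sum_{j<k}\bigl(|\Theta_{jk}+\Delta_{jk}|-|\Theta_{jk}|\bigr)\geq\frac{\|\Delta\|_1}4-\sqrt{k_0M}\sum_jb_j\geq\frac{\|\Delta\|_1}8-C\sqrt M\sum_ja_j.
\]
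Take $A\geq32C_1$ and use \eqref{eq:noise}. The change in the objective \eqref{eq:reg}, divided by $n$, is at least
\[
\sum_j\bigl(a_j^2-CA\varepsilon\sqrt Ma_j\bigr)+\frac{A\varepsilon}{16}\|\Delta\|_1\geq\frac12\sum_ja_j^2+\frac{A\varepsilon}{16}\|\Delta\|_1-CA^2\varepsilon^2Md.
\]
In view of \eqref{eq:curv}, the objective is coercive, so a minimizer exists. At any minimizer, the change is nonpositive, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sign}}

\begin{proof}
Let $\zeta=e_j-e_k$. Then $\|\zeta\|_\Sigma^2=\Gamma_{jk}$ and $|\zeta\tp\gamma_j|=\Gamma_{jk}/2\leq C\Gamma_{jk}^{1/2}$. Since $M\Gamma_{jk}\geq2$, Lemma~\ref{l:kernel} applies. For small $c$, it gives $q\in\mathcal K$ with $\|q-\zeta\|_1\leq1/3$, on an event that involves neither weights nor priors. If $\widehat\Theta_{jk}>0$, Lemma~\ref{l:kkt} yields the contradiction
\[
0\leq q\tp Gq\leq\zeta\tp G\zeta+\rho\bigl(\tfrac43+\tfrac19\bigr)=-2\rho+\tfrac{13}9\rho<0.\qedhere
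\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:bench}}

\begin{proof}
Let $\widehat\Sigma$ be the sample covariance matrix of the Gaussian vectors $\Pi y_i$ with $y_{i1}>0$. There are at least $cn$ of them, except with probability $e^{-cn}$. Apply the standard bound for Gaussian covariance matrices \citep[Section~4.6]{Ver18} to each set of at most $2k_0$ coordinates. With probability at least $1-1/d$,
\[
|\xi\tp(\widehat\Sigma-\Sigma)\xi'|\leq\delta\|\xi\|_\Sigma\|\xi'\|_\Sigma,\qquad\delta=C\sqrt{(\log d)/n}\leq\tfrac12,
\]
for all $\xi,\xi'\in\one^\perp$ whose joint support has at most $2k_0$ elements.

Let the column $\widetilde\Theta_j$ minimize $\xi\tp\widehat\Sigma\xi/2-\xi_j$ over the $k_0$-sparse vectors in $\one^\perp$. Since $\Sigma\Theta_j=\Pi e_j$, the error $\eta=\widetilde\Theta_j-\Theta_j$ satisfies
\[
\tfrac14\|\eta\|_\Sigma^2\leq\tfrac12\eta\tp\widehat\Sigma\eta\leq\eta\tp(\Sigma-\widehat\Sigma)\Theta_j\leq\delta\sqrt M\|\eta\|_\Sigma.
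\]
Hence $\|\eta\|_1\leq4\sqrt{2k_0}\,\delta M$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
Lemma~\ref{l:matern} gives $\|\Theta\|_1\asymp Md$ and $\|\Theta\|_{\mathrm F}^2\asymp M^2d$. Part~(ii) then follows from Theorem~\ref{t:upper}. We prove part~(i).

\emph{Step 1: Two local contrasts.}
Write $m=2r+r'$ with $r\geq1$ and $r'\in\{0,1\}$. Identify the monomial $z_1^{j_1}z_2^{j_2}$ with the site $(j_1,j_2,0,\dots,0)$. Let $\zeta$ and $\zeta'$ be the coefficient vectors of
\[
(1-z_1z_2)^r(1-z_1/z_2)^r(1-z_1)^{r'}\qquad\text{and}\qquad(1-z_1)^m.
\]
Both are nonzero integer vectors in $\one^\perp$. Their supports have grid diameter at most $m$, so they are cliques of the graph. Put $\sigma_j=(-1)^{j_1+\dots+j_p}$ in local coordinates. Evaluating at $z_1=z_2=-1$ gives
\[
\sigma\tp\zeta=0\qquad\text{and}\qquad\sigma\tp\zeta'=2^m.
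\]

Let $\xi$ be any translate of $\zeta$ or $\zeta'$. Its Fourier transform $\widehat\xi(f)=\sum_j\xi_je^{2\pi\mathrm if\tp j/N}$ has modulus at most $C(\|f\|_\infty/N)^m$. Hence
\[
\|\xi\|_\Sigma^2=d^{-1}\sum_{f\neq0}\lambda_f|\widehat\xi(f)|^2\leq C/M.
\]
The diagonal of $\Sigma$ is constant and bounded, so $\gamma_j=\Sigma e_j$ and $|\xi\tp\gamma_j|\leq C\|\xi\|_\Sigma$.

Fix a small constant $\delta\leq1/2$, and apply Lemma~\ref{l:kernel} with $n_0=\lfloor c\delta^2n_*\rfloor$. We choose the constant in part~(i) so that $n\leq n_0$. With probability at least $1-4de^{-n_0}\geq1-1/d$, each of the $2d$ translates $\xi$ has a vector $q^\xi\in\mathcal K$ with $\|q^\xi-\xi\|_1\leq\delta$. The rest of the proof is deterministic, and the constants $C$ in it do not depend on $\delta$.

\emph{Step 2: Bounding the weights.}
Take any regularized estimator, with $G$ and $H_j$ from Lemma~\ref{l:kkt}, and put $\bar\rho=(\rho_++\rho_-)/2$. Since $|G_{jk}|\leq2\bar\rho$, every translate satisfies
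\begin{equation}\label{eq:local}
\Bigl|\xi\tp G\xi-\sum_jH_j(q_j^\xi)^2\Bigr|\leq C\delta\bar\rho.
\end{equation}
Each site $j$ lies in the support of some translate $\xi$, and then $(q_j^\xi)^2\geq1/4$. It follows that $H_j\leq C\bar\rho$ for all $j$.

\emph{Step 3: A wrong sign in every box.}
Suppose that $\widehat\Theta$ has the correct nonzero sign on every edge within the box $[-2m,2m]^p$. On these edges, $G_{jk}=\rho_+-\bar\rho+\bar\rho\,\sigma_j\sigma_k$ by Lemmas~\ref{l:kkt} and~\ref{l:matern}. Since $G$ has zero diagonal, every translate $\xi$ supported in the box satisfies
\[
\xi\tp G\xi=\bar\rho\,(\sigma\tp\xi)^2-\rho_+\|\xi\|_2^2.
\]
For each $j$ in the support of $\zeta'$, choose a translate of $\zeta$ whose support contains $j$. This translate lies in the box and is orthogonal to $\sigma$, so \eqref{eq:local} gives
\[
\rho_++H_j/4\leq C\delta\bar\rho.
\]
Now apply \eqref{eq:local} to $\zeta'$. Use the last bound on its support and Step~2 outside its support:
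\[
4^m\bar\rho\leq\rho_+\|\zeta'\|_2^2+\sum_jH_j(q_j^{\zeta'})^2+C\delta\bar\rho\leq C\delta\bar\rho.
\]
This is impossible for small $\delta$.

The same argument applies to every translate of the box, and the grid contains at least $cd$ disjoint boxes. Each contains an edge with $\widehat\Theta_{jk}\Theta_{jk}\leq0$, on which $|\widehat\Theta_{jk}-\Theta_{jk}|\geq cM$. This proves part~(i).

Finally, the matrix $q^{\zeta'}(q^{\zeta'})\tp$ annihilates the data, and only a fraction $C\delta$ of its $\ell_1$-mass can lie outside the support of $\Theta$. This justifies the comment on restricted eigenvalues after the theorem.
\end{proof}

\end{document}
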